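\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Poll, Then Time: The Complexity of Maximizing Votes\\ Across Advertising Channels in Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A campaign spends a budget on $m$ advertising channels over a horizon $T$. Opinions follow linear consensus dynamics, and each of $n$ agents then votes with a probability that is a sigmoid of its opinion. We determine the polling and computation needed to come within $\eps n$ expected votes of the best campaign. Scale weighted degrees, gains and advertising rates to at most one. Let $\alpha\ge1$ bound the slopes of the sigmoids, with $\alpha T\ge\max\{m,1/\eps\}$, and put $\ell=\log(\alpha T)$. Let $D=\ell\log T$ for undirected networks and $D=\ell+\sqrt{T\ell}$ for directed ones. We give a randomized algorithm that uses $O(mD/\eps^2)$ polls and $(1/\eps)^{O(mD)}$ operations, whatever the value of $n$. Its output is a water-filling policy for $O(mD)$ late deciders. For large $T$, small $\eps$ and $\ell\le T^{1/8}$, the number of polls is optimal up to a constant factor, and so is the exponent of the running time under the randomized Gap Exponential Time Hypothesis. With one channel and $\alpha,T\le n$, coming within one vote on undirected networks takes time $n^{\Theta(\log^2n)}$ under the randomized Exponential Time Hypothesis. On directed acyclic networks, even a small constant error in vote share is NP-hard to achieve. Finally, the timing of one channel can independently target, with unit margin, up to $(\pi^{-2}+o(1))\log^2T$ equal blocs that together hold $1\%$ of an undirected network, and no more.
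\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{lections} are decided by counting votes. A campaign gains little by strengthening the views of a committed supporter, and it gains a whole vote by moving a doubter slightly. It cannot usually address doubters one at a time. It buys broadcast channels, chooses when to use them, and leaves the rest to conversation among the voters.

Eshghi \emph{et al.}~\cite{eshghi} formulated this decision as an optimal control problem for consensus dynamics. For a linear objective they solved it by a water-filling rule. For the sum of sigmoids that models an election, they proposed applying the same rule to the \emph{late deciders}, the agents whom the optimal campaign leaves near their thresholds. This proposal has no error bound, and it presupposes a set that depends on the unknown optimum. It leaves three questions open. How many late deciders does a campaign need to know? How many voters must it poll to find them? Can a globally near-optimal campaign be computed?

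The objective is not concave and the decision variable is a function of time, so first-order conditions do not answer these questions. Hardness results for selecting seed agents do not answer them either, since a campaign may have only one channel. Its only means of treating voters differently is then the fact that their responses depend differently on the time left before the election. We measure how much targeting this allows, and the answers follow from that measurement.

\emph{Contributions:} Suppose that weighted degrees, gains and rates are at most one. We show that a channel with free timing acts, in the worst case, like about $D$ static decision variables. When the slopes of the sigmoids, the number of channels and the inverse accuracy are polynomial in the horizon $T$,
\[
D\asymp\log^2T\ \text{ on undirected networks},\qquad D\asymp\sqrt{T\log T}\ \text{ on directed networks}.
\]

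Theorem~\ref{thm:upper} gives a randomized algorithm whose vote share is within $\eps$ of the global optimum. It polls $O(mD/\eps^2)$ agents, selects $O(mD)$ late deciders among them, and water-fills for those. It takes $(1/\eps)^{O(mD)}$ operations. None of these counts depends on the size of the electorate.

Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight} give matching lower bounds for long horizons and small errors (Assumption~\ref{ass:range}). The bound on polls is unconditional, and the bound on time assumes Gap-ETH. For one channel, with slopes and horizon at most $n$, the undirected problem is solvable to within one vote in quasi-polynomial time, and under ETH it is neither polynomial nor NP-hard. The directed problem is NP-hard to approximate (Corollary~\ref{cor:one}). This is so even on acyclic networks, to which the structural theory of~\cite{eshghi} extends.

Theorem~\ref{thm:blocs} counts the blocs of voters that one channel can target independently. For undirected networks it gives the exact leading constant $1/\pi^2$.

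\section{Literature Review}

We group earlier work by subject and indicate what we take from each group.

\emph{Campaigns over time}: The dynamics go back to DeGroot~\cite{degroot} and, in continuous time, Abelson~\cite{abelson}. Our model, the water-filling rule and the role of late deciders come from~\cite{eshghi}. Hegselmann \emph{et al.}~\cite{hegselmann} study how to choose one agent's stated opinion over time so as to convince the most voters. Mor\u{a}rescu \emph{et al.}~\cite{morarescu} allocate a marketing budget over agents and campaign dates. We know of no earlier matching bounds on polls or running time for the voting objective of~\cite{eshghi}.

\emph{Complexity of influencing a vote}: Saha \emph{et al.}~\cite{saha} prove that seed selection for a plurality score at a finite horizon is NP-hard. They estimate opinions by random walks, as we do. Ristache \emph{et al.}~\cite{ristache} prove that the median opinion is inapproximable when the intervention changes the susceptibilities of chosen agents. Both problems have a decision variable for every agent. Our lower bounds already apply to one scalar signal.

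\emph{Sigmoids and linear inequalities}: Udell and Boyd~\cite{udell} show that maximizing a sum of sigmoids is NP-hard and give a branch-and-bound method. Giannopoulos, Knauer and Rote~\cite{gkr} prove an $n^{\Omega(d)}$ bound, under ETH, for satisfying the most of $n$ inequalities in $\R^d$. Munteanu, Omlor and Phillips~\cite{munteanu} give sharp conditional bounds for related exact and approximate problems. Our encoding of clauses by pairs of inequalities adapts~\cite{gkr}. We also use the Helly argument for lexicographic optima~\cite{amenta}, uniform sampling bounds~\cite{lls}, and Assouad's method~\cite{tsybakov}. These tools take the dimension as given. Our task is to find the dimension for a consensus network and to show that networks attain it.

\emph{Approximation and moment problems}: Stable symmetric systems are known to have Gramians of low numerical rank~\cite{penzl,bt}, and the undirected half of Lemma~\ref{lem:rank} is an elementary estimate of that kind. Lemma~\ref{lem:moment} uses the biorthogonal moment method of Fattorini and Russell~\cite{fr}. The nodes in Theorem~\ref{thm:blocs} follow the tapered exponential clustering of rational approximation~\cite{tnw}.

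\section{System Model Description}

We recall the model of~\cite{eshghi}, fix its units, and say what an algorithm may observe.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=1/(1+e^{-x})$. Logarithms are natural. An unmarked norm is the root mean square of the entries of a vector. The letters $c,C$ and the constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are positive and absolute unless stated otherwise.

\subsection{Dynamics}
Agent $i$ gives weight $a_{ij}\ge0$ to agent $j$; if $a_{ij}>0$ we say that $i$ \emph{listens to} $j$. The network is \emph{undirected} if $a_{ij}=a_{ji}$. The \emph{directed} class has no such restriction. With $(\vc L\vc x)_i=\sum_ja_{ij}(x_i-x_j)$ and gain matrix $\vc B=(b_{ik})$, opinions obey
\[
\dot{\vc x}(t)=-\vc L\vc x(t)+\vc B\vc u(t),\qquad \vc x(0)=\vc 0 .
\]
Known initial opinions and drift only translate $\vc x(T)$, so we absorb them into the objective. Thus
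\begin{equation}\label{eq:response}
x_i(T)=\sum_{k=1}^m\int_0^Th_{ik}(s)\,u_k(T-s)\,ds,\qquad h_{ik}(s)=(e^{-s\vc L}\vc B)_{ik}.
\end{equation}
We call $h_{ik}$ a \emph{response curve}. Its argument is the time left before the election.

\subsection{Admissible Control Strategies}
A \emph{campaign} is a piecewise continuous $\vc u:[0,T]\to[0,1]^m$ whose cost $\int_0^T\sum_kc_k(u_k(t))\,dt$ is at most the budget $r\ge0$. Each $c_k$ is concave and nondecreasing with $c_k(0)=0$. We put $v_k=c_k(1)$.

\subsection{Objective}
The campaign maximizes its expected vote share
\[
J(\vc u)=\frac1n\sum_{i=1}^nJ_i(x_i(T)),
\]
where each $J_i:\R\to[0,1]$ is nondecreasing and $\alpha$-Lipschitz. This includes the \emph{sigmoid voters} $J_i(x)=p_i\sigma(\alpha_i(x-\theta_i))$ of~\cite{eshghi}, with turnout $p_i\in[0,1]$ and slope $0<\alpha_i\le\alpha$. Let $\OPT$ be the supremum of $J$. A campaign is \emph{$\eps$-optimal} if $J(\vc u)\ge\OPT-\eps$.

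\subsection{Technical Assumptions}
\begin{Assumption}\label{ass:units}
We have $\sum_ja_{ij}\le1$ and $|b_{ik}|\le1$. The numbers $T\ge3$ and $\alpha\ge1$ are integers, $0<\eps\le1/2$, and $W:=\alpha T\ge\max\{m,1/\eps\}$.
\end{Assumption}
This assumption holds throughout. Its first sentence fixes the units of time and opinion, and its last inequality can be met by raising the bound $\alpha$. Put
\begin{equation}\label{eq:D}
\ell=\log W,\qquad
D=\begin{cases}\ell\log T&\text{for undirected networks},\\ \ell+\sqrt{T\ell}&\text{for directed networks}.\end{cases}
\end{equation}
The next assumption is used only for lower bounds.
\begin{Assumption}\label{ass:range}
We have $T\ge T_0$, $\eps\le\eps_0$ and $\ell\le T^{1/8}$, where $T_0$ is a sufficiently large and $\eps_0$ a sufficiently small absolute constant.
\end{Assumption}

\subsection{Problem Statement}
We seek an $\eps$-optimal piecewise constant campaign. To \emph{poll} agent $i$ is to learn $J_i$. The following each count as one \emph{operation}: drawing a uniformly random agent, reading a gain, taking one step of the Markov chain $\vc I-\vc L$, evaluating a polled $J_i$, and performing an arithmetic step. For explicitly given sigmoid instances, the operations of our algorithm can each be carried out to sufficient precision in time polynomial in $W$ and the input length.

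We use the randomized forms of two standard hypotheses. The Exponential Time Hypothesis (ETH) says that, for some $C$, satisfiability of 3-CNF formulas with $N$ variables and at most $CN$ clauses cannot be decided in time $2^{o(N)}$~\cite{ipz}. Gap-ETH says that, for some $\mu>0$, this remains true when every unsatisfiable input is promised to have a fraction at least $\mu$ of its clauses violated by each assignment~\cite{dinur,mr}.

\section{Results}

We first state two lemmas that identify $D$ as the dimension of a channel. We then give the algorithm, the lower bounds and the count of targetable blocs. The proofs are in the appendices.

\subsection{Preliminaries}
Put $\delta=1/(32W^3)$. The first lemma says that $O(D)$ statistics of each channel's schedule nearly determine the final opinions.

\begin{Lemma}\label{lem:rank}
For each class there is an explicit space $V$ of piecewise polynomials on $[0,T]$, depending only on $T$ and $\alpha$, with $\dim V=O(D)$ and the following property. For every network in the class and every channel $k$, there are $\tilde h_{1k},\dots,\tilde h_{nk}\in V$ with
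\[
\frac1n\sum_i\big(h_{ik}(s)-\tilde h_{ik}(s)\big)^2\le\delta^2\qquad\text{for all }s\in[0,T].
\]
\end{Lemma}

The second lemma is a converse. It gives $\Omega(D)$ statistics per channel that can be set independently, and networks in which a constant fraction of the agents respond to prescribed combinations of them. A directed network is called \emph{connected} here if some agent can be reached from every other along listening links.

\begin{Lemma}\label{lem:embed}
Let Assumption~\ref{ass:range} hold, and put $c_k(u)=u$, $r=mT/2$ and $\rho=W^{1/4}/\alpha$. For each class there are an integer $d\ge cD$ and an affine map $\vc u\mapsto\vc y(\vc u)\in\R^{md}$ with the following properties.
\begin{enumerate}
\item Every point of $[-1,1]^{md}$ equals $\vc y(\vc u)$ for a campaign of cost exactly $r$.
\item Let $M\ge mT$, and let $\gam^1,\dots,\gam^M\in\R^{md}$ each have at most three nonzero entries and $\|\gam^j\|_1\le1$. There is an explicit connected network in the class, with $M\le n\le27M$ and gains in $[0,1]$, in which
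\begin{equation}\label{eq:embed}
x_j(T)=\bar x_j+\frac\rho4\inp{\gam^j}{\vc y(\vc u)}-\frac12\big(r-\mathrm{cost}(\vc u)\big),\qquad j\in[M].
\end{equation}
Here $\bar x_j$ is the final opinion under the constant campaign $u_k\equiv1/2$.
\end{enumerate}
\end{Lemma}

\subsection{Finding the Late Deciders}
A voter with curve $J_i$ can be regarded as having a random threshold with distribution function $J_i$. In poll $j$, our algorithm draws such a threshold $\tau_j$ and forms estimates $f_{jk}$ of the polled agent's response curves. These curves give an estimate of the agent's final opinion under any campaign.

\begin{Theorem}\label{thm:upper}
In each class, a randomized algorithm returns a bang-bang campaign that is $\eps$-optimal with probability at least $9/10$.
\begin{enumerate}
\item It uses $O(mD/\eps^2)$ polls and $(1/\eps)^{O(mD)}$ operations.
\item There is a set $S$ of $O(mD)$ polls, the late deciders, such that the output is a cheapest campaign that brings their estimated opinions to at least their thresholds. Each of these estimates ends exactly at its threshold.
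\item There are weights $\lambda_j\ge0$, $j\in S$, such that channel $k$ is fully on in every cell of the algorithm's time grid where $\sum_{j\in S}\lambda_jf_{jk}>v_k$, and off in every cell where $\sum_{j\in S}\lambda_jf_{jk}<v_k$.
\end{enumerate}
\end{Theorem}

Part 3 has the form proposed in~\cite{eshghi}. Here the late deciders are found by the algorithm, their weights are dual variables of a linear program, and the guarantee is global.

\begin{Remark}\label{rem:gap}
If an undirected network has spectral gap at least a known number $g>0$, Theorem~\ref{thm:upper} holds with $D=\ell\log(2+1/g)$; see Appendix~\ref{app:rank}. For fixed $m$, $\eps$ and $g$, the number of operations is then polynomial in $\alpha T$.
\end{Remark}

\subsection{Matching Lower Bounds}
\begin{Theorem}\label{thm:lower}
Let Assumption~\ref{ass:range} hold. In each class, the following statements hold already for connected networks with sigmoid voters, linear costs and gains in $[0,1]$.
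\begin{enumerate}
\item Any algorithm that returns an $\eps$-optimal campaign with probability at least $2/3$ needs $\Omega(mD/\eps^2)$ polls in the worst case. This is so even if it knows $\vc L$ and $\vc B$, polls adaptively, and has unlimited time.
\item A 3-CNF formula with at most $c\,mD\log(1/\eps)$ variables can be converted, in time polynomial in its length and $W$, into an instance and a number $J_0$ as follows. If the formula is satisfiable, then $\OPT\ge J_0+3\eps$. If every assignment violates a fraction at least $\sqrt\eps$ of its clauses, then $\OPT\le J_0$.
\end{enumerate}
\end{Theorem}

To state the consequence for running time, let $m$, $\alpha$ and $1/\eps$ be integer functions of $T$, computable in time polynomial in $T$. Call this family \emph{regular} if both assumptions hold for all large $T$, and $mD\log(1/\eps)$ grows by at most a constant factor from $T$ to $T+1$.

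\begin{Corollary}\label{cor:tight}
Fix a class and a regular family. Under Gap-ETH, no algorithm finds $\eps$-optimal campaigns for the family in time $(1/\eps)^{o(mD)}$ times a polynomial in the input length. If $\eps\le(mD)^{-3}$, ETH suffices.
\end{Corollary}

\begin{Corollary}\label{cor:one}
Consider one channel and sigmoid voters, with slopes and horizon at most $n$. Let $\eps$ be a sufficiently small constant.
\begin{enumerate}
\item On undirected networks, a campaign within one expected vote of optimal can be found in randomized time $n^{O(\log^2n)}$. Under ETH, time $n^{o(\log^2n)}$ is impossible, even on connected graphs with equal edge weights and maximum degree eight.
\item On undirected networks, a campaign within $\eps n$ votes can be found in randomized time $n^{O(\log n)}$. Under Gap-ETH, time $n^{o(\log n)}$ is impossible.
\item On directed acyclic networks, finding a campaign within $\eps n$ votes is NP-hard.
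\end{enumerate}
\end{Corollary}

\subsection{Targeting by Timing Alone}
\begin{Definition}
Take one channel and no budget constraint. Consider $K$ disjoint blocs of agents, of equal size, that together contain at least $1\%$ of the network. They are \emph{independently targetable} if there are thresholds $\theta_i$ with the following property. For every choice of some of the blocs, a campaign gives $x_i(T)\ge\theta_i+1$ throughout the chosen blocs and $x_i(T)\le\theta_i-1$ throughout the others. Let $K(T)$ be the largest such $K$ over all networks in a class, of any size, and all gains, subject to $\sum_ja_{ij}\le1$ and $|b_{i1}|\le1$.
\end{Definition}

\begin{Theorem}\label{thm:blocs}
As $T\to\infty$,
\[
K(T)=\Big(\frac1{\pi^2}+o(1)\Big)\log^2T\ \text{ for undirected networks},\qquad
K(T)=\Theta\big(\sqrt{T\log T}\big)\ \text{ for directed networks}.
\]
\end{Theorem}

The proofs explain the difference. The modes of an undirected network only decay, and timing can separate two of them only through the ratio of their rates. A directed network can carry slowly damped oscillations, which timing separates by frequency.

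\section{Summary and Discussion}
The quantity $mD$ governs the election problem of~\cite{eshghi}. It bounds the number of late deciders that a near-optimal campaign must use. Under Assumption~\ref{ass:range} it also determines the worst-case number of polls and, given Gap-ETH, the exponent of the running time. Symmetry of influence reduces $D$ from a power of the horizon to a product of two logarithms.

These are worst-case asymptotic results. We have not optimized the constants or tested the algorithm on data. Our lower bounds with nonnegative gains use the exact budget constraint, and we do not know how much a small overspend would help. Time-varying networks, nonlinear influence and a strategic opponent also remain to be treated.

\appendices

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Let $\vc b$ be a column of $\vc B$, and let $\vc F(\zeta)=e^{-\zeta\vc L}\vc b$ for complex $\zeta$. Since $\vc I-\vc L$ is a stochastic matrix,
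\begin{equation}\label{eq:growth}
\|\vc F(\zeta)\|\le\|\vc F(\zeta)\|_\infty\le e^{|\zeta|-\re\zeta}.
\end{equation}
For an undirected network, $\vc L$ is positive semidefinite, so also $\|\vc F(\zeta)\|\le1$ when $\re\zeta\ge0$.

Call an interval \emph{good} if $\|\vc F\|\le e^{40\ell}$ on the concentric disc whose radius is the length of the interval. By Cauchy's estimate, the Taylor polynomial of degree $p$ at the center has error at most $e^{40\ell}2^{-p}$ on a good interval. Some $p=O(\ell)$ makes this at most $\delta$. It therefore suffices to cover $[0,T]$ by $O(D/\ell)$ good intervals that do not depend on the network.

\textbf{I) Undirected networks.} The interval $[0,\ell]$ is good by~\eqref{eq:growth}. Each $[2^j\ell,2^{j+1}\ell]$ is good because its disc lies in the right half-plane. We need $O(\log T)$ of these intervals.

\textbf{II) Directed networks.} Use the intervals $[j^2\ell,(j+1)^2\ell]$, $j\ge0$. For $j\le3$ the disc lies in $|\zeta|\le20\ell$, so~\eqref{eq:growth} applies. For $j\ge4$, points of the disc have $\re\zeta\ge j^2\ell/2$ and $|\im\zeta|\le(2j+1)\ell$. Hence
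\[
|\zeta|-\re\zeta\le\frac{(\im\zeta)^2}{2\re\zeta}\le9\ell .
\]
We need at most $1+\sqrt{T/\ell}$ of these intervals. \hfill$\square$

In the setting of Remark~\ref{rem:gap}, $\vc F(s)$ is within $\delta$ of its limit for $s\ge g^{-1}\log(1/\delta)$. One constant piece covers those times, and $O(\log(2+1/g))$ good intervals cover the rest. The next proof uses only $\dim V=O(D)$ and $\ell=O(D)$, so the remark follows.

\section{Proof of Theorem~\ref{thm:upper}}

\textbf{I) Schedules.} Divide the range of $s$ into cells of length $\delta$, with left endpoints $s_g$. A \emph{schedule} is an array $\vc z=(z_{kg})$ with entries in $[0,1]$ whose cost $\delta\sum_{k,g}v_kz_{kg}$ is at most $r$. Concavity gives $c_k(u)\ge v_ku$, so the cell averages of $u_k(T-s)$ form a schedule for every campaign $\vc u$. Conversely, turning channel $k$ on for a fraction $z_{kg}$ of cell $g$ realizes any schedule as a bang-bang campaign of the same cost. Since $|h_{ik}'|\le2$, a campaign and its schedule satisfy
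\begin{equation}\label{eq:grid}
\Big|x_i(T)-\delta\sum_{k,g}h_{ik}(s_g)z_{kg}\Big|\le2mT\delta .
\end{equation}

\textbf{II) One poll.} Draw a uniform agent $i$ and poll it. Draw $U$ uniformly from $(0,1)$. Let $\tau$ be the least multiple of $\delta$ in $[-2mT,2mT]$ with $J_i(\tau)\ge U$, or $3mT$ if there is none. For $|x|\le mT$ we then have $|\Pr(\tau\le x\mid i)-J_i(x)|\le\alpha\delta$.

Let $X_s$ be the walk from $i$ that takes steps of $\vc I-\vc L$ at the times of a rate-one Poisson process. Then $h_{ik}(s)=\mathbb E\,b_{X_s,k}$. Average over $\delta^{-2}$ independent walks to get an unbiased estimate $\hat h_k(s_g)$ of variance at most $\delta^2$. Regard all curves as vectors indexed by the grid. Let $\Pi$ be the orthogonal projection onto the restriction of $V$, and put
\[
f_k=\Pi\hat h_k,\qquad \varphi(\vc z)=\delta\sum_{k,g}f_k(s_g)z_{kg}.
\]
The number $\varphi(\vc z)$ is the estimated opinion. Since $\|f_k\|\le1$, we have $|\varphi(\vc z)|\le mT$. Averaging over the agent and the walks, Lemma~\ref{lem:rank} gives
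\[
\mathbb E\|f_k-h_{ik}\|^2=\mathbb E\|\Pi(\hat h_k-h_{ik})\|^2+\mathbb E\|\Pi h_{ik}-h_{ik}\|^2\le2\delta^2 .
\]
With~\eqref{eq:grid}, this yields $\mathbb E|\varphi(\vc z)-x_i(T)|\le(2+\sqrt2)mT\delta$. Therefore every campaign $\vc u$, with schedule $\vc z$, satisfies
\begin{equation}\label{eq:bias}
\big|\Pr(\varphi(\vc z)\ge\tau)-J(\vc u)\big|\le4\alpha mT\delta\le\eps/8 .
\end{equation}

\textbf{III) Many polls.} Let $\vc q(\vc z)\in\R^{d}$ list the cost of $\vc z$, followed by the inner products of each of its $m$ rows with a fixed basis of $V$. Here $d=1+m\dim V=O(mD)$. Every $\varphi$ has the form $\inp{\vc a}{\vc q(\vc z)}$. The sets $\{(\vc a,\tau):\inp{\vc a}{\vc q}\ge\tau\}$, indexed by $\vc q$, are homogeneous halfspaces in $\R^{d+1}$, so their VC dimension is at most $d+1$.

For a class of this VC dimension, $N=\lceil Cd/\eps^2\rceil$ independent samples estimate the probabilities of all its sets to within $\eps/8$, with probability at least $19/20$~\cite{lls}. Take $N$ independent polls $(\varphi_j,\tau_j)$, and let $\hat J(\vc z)$ be the fraction with $\varphi_j(\vc z)\ge\tau_j$. By~\eqref{eq:bias}, with probability at least $19/20$,
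\begin{equation}\label{eq:uniform}
|\hat J(\vc z)-J(\vc u)|\le\eps/4\quad\text{for all campaigns }\vc u\text{ and their schedules }\vc z .
\end{equation}

\textbf{IV) Late deciders.} Let $\mathcal Q$ be the polytope of all $\vc q(\vc z)$, and let $H_j$ be the closed halfspace of $\R^d$ on which $\varphi_j\ge\tau_j$. For $A\subseteq[N]$, let $\vc q_A$ be the lexicographically least point of $\mathcal Q\cap\bigcap_{j\in A}H_j$, if this set is nonempty.

We claim that $\vc q_A=\vc q_S$ for some $S\subseteq A$ with $|S|\le d$, all of whose constraints are tight at $\vc q_S$. The points of $\mathcal Q$ that precede $\vc q_A$ form a convex set $\mathcal Q^-$, which misses $\bigcap_{j\in A}H_j$. By Helly's theorem, some $d+1$ or fewer of these convex sets have empty intersection. One of them is $\mathcal Q^-$, because all the halfspaces contain $\vc q_A$. The remaining ones give a set $S$ with $|S|\le d$ and $\vc q_S=\vc q_A$. Take such an $S$ minimal. If $j\in S$ were slack, a small step from $\vc q_S$ towards $\vc q_{S\setminus\{j\}}$ would satisfy all constraints of $S$ and precede $\vc q_S$. This proves the claim.

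The algorithm computes $\vc q_S$, and a schedule that attains it, for every feasible $S$ with $|S|\le d$. It keeps the sets whose constraints are all tight. Among their schedules it selects one with the largest $\hat J$, and it outputs the bang-bang realization.

Let $\vc u$ be any campaign, and let $A$ be the set of polls won by its schedule. The point $\vc q_A$ wins all of $A$, and by the claim it is among the points kept. Thus the output has at least as large a value of $\hat J$. By~\eqref{eq:uniform}, its vote share is at least $J(\vc u)-\eps/2$.

There are at most $(eN/d)^d=(1/\eps)^{O(d)}$ sets $S$. Each needs $d$ linear programs of size polynomial in $W$, and each poll needs polynomially many operations in $W$. Since $W=e^\ell\le2^{O(D)}$, the total is $(1/\eps)^{O(mD)}$. The random choices can be sampled to $O(\ell)$ bits, and the walks cut off after $W^{O(1)}$ steps, at a cost of at most $1/20$ in total variation. This proves part 1.

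The first coordinate of $\vc q$ is the cost, which proves part 2. In particular, the output schedule minimizes cost over the unit box subject to $\varphi_j(\vc z)\ge\tau_j$ for $j\in S$; the budget constraint is redundant at this minimum. By linear programming duality, there are $\lambda_j\ge0$ for which it minimizes
\[
\sum_{k,g}\Big(v_k-\sum_{j\in S}\lambda_jf_{jk}(s_g)\Big)z_{kg}
\]
over the unit box. This is part 3. \hfill$\square$

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

We first solve a moment problem with bounded inputs.

\begin{Lemma}\label{lem:moment}
Let $0<\xi_1<\dots<\xi_d$, and put
\[
\Gamma=\max_a\ \xi_a\prod_{b\ne a}\frac{\xi_a+\xi_b}{|\xi_a-\xi_b|}.
\]
Suppose that $64\,d\,3^d\,\Gamma e^{-\xi_1T/2}\le\xi_1$. If $\|\vc y\|_\infty\le1/(32d\Gamma)$, then some continuous $w$ with $|w|\le1/2$ satisfies $\int_0^Tw=0$ and $\int_0^Te^{-\xi_as}w(s)\,ds=y_a$ for all $a$.
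\end{Lemma}
\begin{proof}
The rational function
\[
\Psi_a(\zeta)=\frac{8\xi_a^2\,\zeta}{(\zeta+\xi_a)^3}\prod_{b\ne a}\frac{(\zeta-\xi_b)(\xi_a+\xi_b)}{(\zeta+\xi_b)(\xi_a-\xi_b)}
\]
equals one at $\xi_a$ and vanishes at $0$ and at the other $\xi_b$. It is the Laplace transform of a real exponential polynomial $\psi_a$. The ratios $|\zeta-\xi_b|/|\zeta+\xi_b|$ equal one on the line $\re\zeta=0$ and are at most three on the line $\re\zeta=-\xi_1/2$. On both lines $|\zeta|\le|\zeta+\xi_a|$. Laplace inversion along these lines gives
\[
|\psi_a(s)|\le4\Gamma,\qquad|\psi_a(s)|\le8\cdot3^d\,\Gamma e^{-\xi_1s/2}.
\]
By hypothesis, it follows that $\int_T^\infty|\psi_a|\le1/(4d)$.

Let $\tilde\psi_a$ be $\psi_a$ minus its mean on $[0,T]$. Since $\Psi_a(0)=0$, this mean is at most $1/(4dT)$ in absolute value. So the matrix with entries $\int_0^Te^{-\xi_bs}\tilde\psi_a(s)\,ds$ differs from the identity by at most $1/(2d)$ in each entry. Its inverse has $\infty$-norm at most two. Hence a combination $w$ of the $\tilde\psi_a$, with coefficients at most $2\|\vc y\|_\infty$ in absolute value, has the required moments. Finally $|\tilde\psi_a|\le8\Gamma$, so $|w|\le16d\Gamma\|\vc y\|_\infty\le1/2$.
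\end{proof}

To estimate $\Gamma$, let $\Phi(t)=\log\coth(|t|/2)$. The logarithm of $(\xi_a+\xi_b)/|\xi_a-\xi_b|$ is $\Phi(\log\xi_a-\log\xi_b)$. For $t>0$ we have $\Phi(t)=2\sum_{j\text{ odd}}e^{-jt}/j$. Thus $\Phi$ decreases there and $\int_0^\infty\Phi=\pi^2/4$. Consequently, for $\kappa>0$,
\begin{equation}\label{eq:coth}
2\sum_{j\ge1}\Phi(j\kappa)\le\frac{\pi^2}{2\kappa}.
\end{equation}

In each class we now construct functions $g_1,\dots,g_d$ with two properties.
\begin{enumerate}
\item[(a)] For every $\vc y\in[-1,1]^d$, some continuous $w$ with $|w|\le1/2$ has $\int_0^Tw=0$ and $\int_0^Tg_aw=\rho y_a$ for all $a$.
\item[(b)] A network as in part 2 of the lemma has $h_{jk}=\frac12+\frac14\sum_a\gamma^j_{ka}g_a$ for $j\in[M]$ and $k\in[m]$.
\end{enumerate}
These properties imply the lemma. Define $y_{ka}(\vc u)=\rho^{-1}\int_0^Tg_a(s)\,(u_k(T-s)-\frac12)\,ds$. Applying (a) to each channel gives part 1, and substituting (b) in~\eqref{eq:response} gives~\eqref{eq:embed}.

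\textbf{I) Undirected networks.} Put $\kappa=50/\ell$ and $d=\lfloor\ell\log T/400\rfloor$. Choose increasing rates $\xi_a\in[T^{-3/4},T^{-1/2}]$ whose successive ratios are at least $e^\kappa$. There is room for ratios up to $e^{2\kappa}$, because $2\kappa d\le\frac14\log T$. Let $g_a(s)=e^{-\xi_as}$.

By~\eqref{eq:coth}, $\Gamma\le T^{-1/2}W^{1/10}$. The hypothesis of Lemma~\ref{lem:moment} holds for large $T$: we have $\xi_1T\ge T^{1/4}$, whereas $64d3^d\Gamma/\xi_1\le\exp(CT^{1/8}\log T)$. Also $d\le\ell^2$ and $\alpha\sqrt T\ge\sqrt W$, so
\[
32d\Gamma\rho\le32\ell^2W^{-3/20}\le1 .
\]
This proves (a).

For (b), let $\gam^j$ have entries $\gamma_1,\gamma_2,\gamma_3$ at positions $(k_\nu,a_\nu)$, $\nu=1,2,3$, using zero entries if needed. Take a copy of the grid graph on $\{-1,0,1\}^3$. Give its edges in direction $\nu$ the weight $\xi_{a_\nu}$. The vertex $(t_1,t_2,t_3)$ has gain
\[
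\frac12+\frac14\sum_{\nu:\,k_\nu=k}\gamma_\nu t_\nu
\]
for channel $k$. Agent $j$ is the corner $(1,1,1)$. Join the centers of the $M$ grids in a path with edge weights $1/8$. The network is connected, has $27M$ agents, and has weighted degrees at most one.

On its own grid, the coordinate function $t_\nu$ is a Laplacian eigenvector with eigenvalue $\xi_{a_\nu}$. It vanishes at the center, so its extension by zero is an eigenvector of the whole network. Evaluating $e^{-s\vc L}\vc B$ at the corner gives (b).

\textbf{II) Directed networks.} Put
\[
\lambda=\frac{\ell}{10T},\qquad d=\Big\lfloor\frac{\sqrt{T\ell}}{200}\Big\rfloor,\qquad\omega_a=\frac{2\pi a}T,\qquad g_a(s)=e^{-\lambda s}\cos\omega_as .
\]
Consider the functions
\[
\psi_a(s)=\frac2{T\omega_a}\,\frac{d}{ds}\big(e^{\lambda s}\sin\omega_as\big)=\frac2Te^{\lambda s}\Big(\cos\omega_as+\frac\lambda{\omega_a}\sin\omega_as\Big).
\]
Each has integral zero on $[0,T]$. By trigonometric orthogonality, $\int_0^Tg_b\psi_a$ is one if $a=b$ and zero otherwise. Also $|\psi_a|\le4\ell W^{1/10}/T$. Thus $w=\rho\sum_ay_a\psi_a$ has $|w|\le\ell^2W^{-3/20}\le1/2$, which proves (a).

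For (b), let $R$ be the least even integer with $\vartheta:=2\pi/R\le\sqrt\lambda$. Then $R\le4\pi/\sqrt\lambda$ and $\sin\vartheta\ge\sqrt\lambda/4$. Since $\omega_a\le\sqrt\lambda/8$, the numbers $\beta_a=\omega_a/\sin\vartheta$ are at most $1/2$. The network has three kinds of agents.
\begin{itemize}
\item One hub listens to nobody.
\item For each $(k,a)$ there is a cycle indexed by $t\in\mathbb Z/R\mathbb Z$. Its node $t$ listens to node $t+1$ with weight $\beta_a$, and to the hub with weight $\lambda-\beta_a(1-\cos\vartheta)>0$.
\item Agent $j\in[M]$ listens with weight $|\gamma^j_{ka}|$ to one node of cycle $(k,a)$. This is node $0$ if $\gamma^j_{ka}>0$ and node $R/2$ if $\gamma^j_{ka}<0$. It gives the remaining weight $1-\|\gam^j\|_1$ to the hub.
\end{itemize}
Every agent reaches the hub, all weighted degrees are at most one, and $n=M+mdR+1\le M+mT\le2M$.

Let $\xi_a=\lambda-\iu\omega_a$. Define $\vc f^{ka}$ to be $(1-\xi_a)e^{\iu\vartheta t}$ at node $t$ of cycle $(k,a)$, to be $\gamma^j_{ka}$ at agent $j$, and to be zero elsewhere. On the cycle, $\vc L$ multiplies this vector by
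\[
\beta_a(1-e^{\iu\vartheta})+\lambda-\beta_a(1-\cos\vartheta)=\xi_a .
\]
At agent $j$, it gives $\gamma^j_{ka}-\gamma^j_{ka}(1-\xi_a)=\xi_a\gamma^j_{ka}$. Hence $\vc L\vc f^{ka}=\xi_a\vc f^{ka}$. Take column $k$ of $\vc B$ to be $\frac12\vc 1+\frac14\re\sum_a\vc f^{ka}$. Its entries lie in $[0,1]$, because $|1-\xi_a|\le2$ and $\|\gam^j\|_1\le1$. Since $\re e^{-\xi_as}=g_a(s)$, property (b) follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Use the networks of Lemma~\ref{lem:embed}, and put $d_*=md$ and $A=W^{1/4}/4$. A \emph{voter of type $(\gam,t)$} is an agent $j\le M$ with $\gam^j=\gam$, slope $\alpha$ and threshold $\bar x_j+\rho t/4$. All agents outside $[M]$ have turnout zero. By~\eqref{eq:embed}, every campaign satisfies
\begin{equation}\label{eq:type}
J_j(x_j(T))\le p_j\,\sigma\big(A(\inp{\gam}{\vc y(\vc u)}-t)\big).
\end{equation}
Every $\vc y\in[-1,1]^{d_*}$ is attained by a campaign that gives equality for all voters.

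\textbf{I) Polls.} Let $\vc e_1,\dots,\vc e_{d_*}$ be the standard basis. For each $a\in[d_*]$ and sign $\varsigma$, create a group of $R$ voters of type $(\varsigma\vc e_a,0)$, where $R\ge mT$. Then $n\le54d_*R$. Put $\beta=3000\eps\le1/2$. Draw $\chi$ uniformly from $\{\pm1\}^{d_*}$. Given $\chi$, draw the turnouts in group $(a,\varsigma)$ independently from $\{0,1\}$ with mean $(1+\beta\varsigma\chi_a)/2$.

For large $R$, with probability at least $0.99$ every group's average turnout is within $\eps$ of its mean. On this event, \eqref{eq:type} gives, with $\vc y=\vc y(\vc u)$,
\[
\frac{nJ(\vc u)}R\le\sum_a\Big(\frac12+\frac\beta2\chi_a\tanh\frac{Ay_a}2+2\eps\Big),\qquad
\frac{n\,\OPT}R\ge d_*\Big(\frac12+\frac\beta2\tanh\frac A2-2\eps\Big).
\]
Let $E$ be the fraction of indices with $\chi_ay_a\le0$. If $\vc u$ is $\eps$-optimal, these inequalities give
\[
E\le116\eps/\beta+1-\tanh(A/2)\le1/20 .
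\]
An algorithm that succeeds with probability $2/3$ on every instance therefore has $\mathbb EE\le\frac13+\frac1{100}+\frac1{20}<\frac25$.

Suppose that it makes at most $Q$ polls, none repeated, of which $Q_a$ are in the two groups of index $a$. Compare the law of its transcript under $\chi$ with the law after $\chi_a$ is flipped. By the chain rule, their relative entropy is
\[
\beta\log\frac{1+\beta}{1-\beta}\ \mathbb E_\chi Q_a\le4\beta^2\,\mathbb E_\chi Q_a .
\]
By Pinsker's inequality, the probabilities of an error in coordinate $a$ under the two laws sum to at least $1-(2\beta^2\mathbb E_\chi Q_a)^{1/2}$. Averaging over $\chi$ and $a$, and using concavity of the square root, we get
\[
\mathbb EE\ge\tfrac12\big(1-\sqrt{2\beta^2Q/d_*}\big).
\]
Hence $Q\ge d_*/(50\beta^2)=\Omega(mD/\eps^2)$.

\textbf{II) The reduction.} Let $q\ge2$ be the largest power of two not exceeding $\eps^{-1/40}$. We encode formulas on $d_*\log_2q\ge c\,mD\log(1/\eps)$ variables. Repeat all clauses equally often so that their number $H$ is at least $mT$. Split the variables into $d_*$ blocks of $\log_2q$ bits. If block $a$ has value $t\in\{0,\dots,q-1\}$, represent it by $y_a=t/q$.

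Let the three literals of a clause lie in blocks $a_1,a_2,a_3$, which need not be distinct. The clause has four \emph{tests}, each consisting of a linear form and a list of allowed values.
\begin{itemize}
\item For $\nu=1,2,3$, the form is $y_{a_\nu}$ and the allowed values are $0,1/q,\dots,(q-1)/q$.
\item The fourth form is $(y_{a_1}+qy_{a_2}+q^2y_{a_3})/(3q^2)$. The value $(t_1+qt_2+q^2t_3)/(3q^3)$ is allowed if, for some $\nu$, the $\nu$th literal is true when its block has value $t_\nu$.
\end{itemize}
Put $\eta=1/(15q^3)$. A point $\vc y\in\R^{d_*}$ \emph{passes} a test if the form is within $2\eta$ of an allowed value. At most one value can qualify, since $4\eta<1/(3q^3)$.

Round each coordinate of $\vc y$ to a nearest point of $\{0,1/q,\dots,(q-1)/q\}$. This defines an assignment. If $\vc y$ passes all four tests of a clause, then the fourth form at the rounded point is within $4\eta$ of an allowed value. Both numbers are multiples of $1/(3q^3)$, so they are equal. By uniqueness of base-$q$ expansions, the assignment satisfies the clause.

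For each test, with form $\inp{\gam}{\cdot}$, and each of its allowed values $v$, create two voters with turnout one. Their types are $(\gam,v-\eta)$ and $(-\gam,-v-\eta)$. With $x=\inp{\gam}{\vc y}-v$, the right sides of~\eqref{eq:type} for this pair sum to
\[
\sigma(A(\eta+x))+\sigma(A(\eta-x))\in[1,2].
\]
We have $A\eta\ge W^{7/40}/60\ge\ell$, so $e^{-A\eta}\le\eps$. Hence the sum is at least $2-2\eps$ when $x=0$, and at most $1+\eps$ when $|x|>2\eta$.

The number $P$ of pairs satisfies $H\le P\le H(3q+q^3)\le2Hq^3$, so $n\le108Hq^3$. A satisfying assignment hits an allowed value in all $4H$ tests, and gives
\[
n\,\OPT\ge P+4H-8H\eps .
\]
If every assignment violates at least $\sqrt\eps H$ clauses, then every $\vc y$ fails at least that many tests, and
\[
n\,\OPT\le P+P\eps+4H-\sqrt\eps H .
\]
These two bounds differ by at least
\begin{equation}\label{eq:gap}
H(\sqrt\eps-3q^3\eps)\ge H\sqrt\eps/2\quad\text{votes}.
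\end{equation}
As a share of $n$, the difference is at least $\eps^{23/40}/216\ge4\eps$.

It remains to make the data rational. Each agent listens to at most eight others, and any two Laplacians satisfy $\|e^{-s\vc L}-e^{-s\vc L'}\|_\infty\le s\|\vc L-\vc L'\|_\infty$. Rounding the weights and gains down, and the thresholds to the nearest value, at $O(\ell)$ bits therefore changes every $J(\vc u)$ by less than $\eps/10$. It preserves symmetry, connectivity and Assumption~\ref{ass:units}. All the data are given by elementary formulas, so the conversion takes polynomial time. Let $J_0$ be the second bound divided by $n$, plus $\eps/10$. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:tight} and~\ref{cor:one}}

\emph{Corollary~\ref{cor:tight}.} Take a formula with $N$ variables and $O(N)$ clauses. Find the least admissible $T$ for which Theorem~\ref{thm:lower} accepts $N$ variables. Regularity gives $mD\log(1/\eps)=\Theta(N)$, with constants depending on the family. In both classes $D/\ell\to\infty$, so $W=2^{o(N)}$. The search for $T$ and the conversion thus take time $2^{o(N)}$.

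The supposed algorithm also takes time $2^{o(N)}$. Evaluating its output to within $\eps/2$ takes time polynomial in $W$ and the lengths of the instance and output, and it distinguishes the two cases. If $\eps_0\le\mu^2$, this contradicts Gap-ETH. If $\eps\le(mD)^{-3}$, then $N\sqrt\eps\to0$. A single violated clause is then a fraction larger than $\sqrt\eps$, and ETH is contradicted. \hfill$\square$

\emph{Corollary~\ref{cor:one}.} For the upper bounds, apply Theorem~\ref{thm:upper} with $\alpha=n$, so that $D=O(\log^2n)$. Use accuracy $1/n$ in part 1 and the given constant in part 2. For all the lower bounds take $m=\alpha=1$. The instances have $T\le n\le T^{O(1)}$. The lower bound in part 2 is then a case of Corollary~\ref{cor:tight}.

For part 1, use the reduction with accuracy parameter $1/T$. It encodes $\Theta(\log^3T)$ variables, and the gap~\eqref{eq:gap} is at least $\sqrt T/2$ votes. An algorithm with time $n^{o(\log^2n)}$ would therefore contradict ETH.

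To obtain equal weights, replace each three-vertex factor of the grids in Appendix~\ref{app:embed} by a path on $\{-R,\dots,R\}$ with weights $1/8$. This path has eigenvector $\sin\frac{\pi t}{2R+1}$, with eigenvalue $\frac14(1-\cos\frac\pi{2R+1})$. Normalize the eigenvector to equal one at $t=R$. It is bounded by one and vanishes at the center, so it can replace the coordinate function. The eigenvalues in $[T^{-3/4},T^{-1/2}]$ come from lengths $cT^{1/4}\le R\le CT^{3/8}$, and successive ones have ratio $1+O(T^{-1/4})\le e^\kappa$. We may thus choose the $\xi_a$ among them, with ratios in $[e^\kappa,e^{2\kappa}]$. The resulting graph has maximum degree eight and polynomially many vertices in $T$, and~\eqref{eq:gap} is unchanged. Rounding gains and thresholds to $O(\log T)$ bits changes the totals by less than one vote.

For part 3, the PCP theorem~\cite{almss} gives a constant $\mu'>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fraction $\mu'$ of the clauses. Take $\sqrt\eps\le\mu'$ and $T$ polynomial in the length of the formula. Theorem~\ref{thm:lower} then gives NP-hardness on directed networks.

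To remove the cycles, unroll each into a path $0,1,\dots,10T$, continuing its weights and gains periodically. Let the last node listen only to the hub. A walk from a voter enters a path at a node numbered at most $T$. It can be coupled to see the same gains as in the original network unless it takes at least $9T$ steps by time $T$. That event has probability at most $e^{-T}$, so the voters' opinions change by at most $Te^{-T}$. Taking $H\ge T^2$ keeps $n\le27M$, and the gap survives. \hfill$\square$

\section{Proof of Theorem~\ref{thm:blocs}}

Take $m=\alpha=1$, so that $\ell=\log T$. For a function $w$ on $[0,T]$, write $\vc x[w]=\int_0^Te^{-s\vc L}\vc B\,w(s)\,ds$.

\textbf{I) A consequence of targetability.} Suppose that $K>d$ blocs are independently targetable. We claim that any $d$ homogeneous linear conditions on $w$ have a solution with
\begin{equation}\label{eq:witness}
|w|\le d+1,\qquad\|\vc x[w]\|\ge\big(200(d+1)\big)^{-1/2}.
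\end{equation}
Merge blocs into $d+1$ disjoint groups, each with at least $n/(200(d+1))$ agents. Consider the vector of group averages of $x_i(T)-\theta_i$. Its attainable values form a convex set. For every sign pattern, this set contains a point with those signs and with all entries at least one in absolute value. By induction on the dimension, the convex hull of such points contains $[-1,1]^{d+1}$.

So for each $a$ there is a difference $w_a$ of two time-reversed campaigns such that $\vc x[w_a]$ has group averages $\vc e_a$. Some combination of these $d+1$ functions, whose largest coefficient has absolute value one, meets the $d$ conditions. One of its group averages is $\pm1$, and~\eqref{eq:witness} follows.

\textbf{II) Directed networks.} Let $d=\dim V$, and require $w$ to be orthogonal to $V$. Lemma~\ref{lem:rank} gives $\|\vc x[w]\|\le(d+1)T\delta$, which contradicts~\eqref{eq:witness} for large $T$. Hence $K(T)=O(\sqrt{T\log T})$. For the lower bound, apply Lemma~\ref{lem:embed} with $T$ copies of each basis vector. The margin is $\rho/4\ge1$.

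\textbf{III) A sum over tapered nodes.} Fix a small $\eta>0$; error terms may now depend on $\eta$. Let $\eta\ell/2\le t\le2\ell$. Within distance $\sqrt\ell$ of $t$, the points $\pi\sqrt a$, $a=1,2,\dots$, have spacing $(1+o(1))\pi^2/(2t)$, uniformly in $t$. If $\kappa$ is their largest spacing there, monotonicity of $\Phi$ gives
\begin{equation}\label{eq:sumlow}
\sum_{a:\,|\pi\sqrt a-t|\le\log\ell}\Phi(\pi\sqrt a-t)\ge\frac2\kappa\int_\kappa^{\log\ell}\Phi=t-o(\ell).
\end{equation}
Now let $t=\pi\sqrt b$ be a node. Apply~\eqref{eq:coth}, with the smallest spacing, to the other nodes within distance $\sqrt\ell$. Each more distant node contributes $O(e^{-\sqrt\ell})$. Thus
\begin{equation}\label{eq:sumup}
\sum_{a\le\ell^2,\ a\ne b}\Phi(\pi\sqrt a-t)\le t+o(\ell).
\end{equation}

\textbf{IV) Undirected networks, lower bound.} Use the rates $\exp(-\pi\sqrt a-\eta\ell)$ for all $a$ with $\eta\ell\le\pi\sqrt a\le(1-2\eta)\ell$. Their number is $d=(1-O(\eta))\ell^2/\pi^2$, and they lie in $[T^{-1+\eta},T^{-2\eta}]$. By~\eqref{eq:sumup}, $\Gamma\le T^{-\eta+o(1)}$. For large $T$, Lemma~\ref{lem:moment} therefore applies and realizes all moments in $[-4,4]^d$.

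Build the grids of Appendix~\ref{app:embed} with these rates and with $\gam^a=\vc e_a$, $a\in[d]$. Their $d$ corner agents make up $1/27$ of the network. The campaigns $u(T-s)=\frac12+w(s)$ move their opinions from $\bar x_a$ by any prescribed vector of signs. Thus $K(T)\ge d$.

\textbf{V) Undirected networks, upper bound.} Let $d=\lceil(1+2\eta)^2\ell^2/\pi^2\rceil$ and $\zeta_a=\exp(\eta\ell-\pi\sqrt a)$ for $a\in[d]$. Suppose that $K>d$. Choose $w$ as in~\eqref{eq:witness} so that
\[
G(\zeta)=\int_0^Te^{-(\zeta-1/T)s}\,w(s)\,ds
\]
vanishes at every $\zeta_a$. In the right half-plane, $|G(\zeta)|\le e(d+1)/\re\zeta$.

Let $\xi\in[0,2]$ be an eigenvalue of $\vc L$, and write $\zeta_0=\xi+1/T=e^{\eta\ell-t}$. Then $\eta\ell-2\le t\le(1+\eta)\ell$. On the half-plane $\re\zeta>\zeta_0/\ell^2$ we have $|G|\le C\ell^4/\zeta_0$. Every index in the sum~\eqref{eq:sumlow} is at most $d$, and its zero $\zeta_a$ lies in this half-plane. Divide $G$ by the Blaschke factors of these zeros and apply the maximum principle. At $\zeta_0$, the factor of $\zeta_a$ has modulus
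\[
\frac{|\zeta_0-\zeta_a|}{\zeta_0+\zeta_a-2\zeta_0/\ell^2}\le\frac{e^{-\Phi(\pi\sqrt a-t)}}{1-2/\ell^2}.
\]
There are $O(\ell^2)$ factors, so the product of the denominators on the right is bounded below. By~\eqref{eq:sumlow},
\[
|G(\zeta_0)|\le C\ell^4\,e^{t-\eta\ell}\,e^{-t+o(\ell)}=T^{-\eta+o(1)} .
\]
Since $\vc x[w]=G(\vc L+T^{-1}\vc I)\vc B$ and $\vc L$ is symmetric, we get $\|\vc x[w]\|\le T^{-\eta+o(1)}$. This contradicts~\eqref{eq:witness} for large $T$, so $K(T)\le d$. Letting $\eta\to0$ in IV and V completes the proof. \hfill$\square$

\end{document}
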